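# A Spectral Moser Theorem for Equivariant Finite Normalizing Flows on Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Moser's theorem says that total volume is the only obstruction to transporting one smooth positive density on a closed connected manifold to another. A convolutional coupling flow must do more, because one finite set of local layers has to work on inputs of every length. We determine exactly when this is possible for smooth positive nearest-neighbour densities on sequences with values in a closed connected manifold. The symmetry group is $G=\mathbb Z\times H$, with $H$ a compact Lie group. After padding with independent noise, two such densities are related by a finite $G$-coupling flow if and only if their normalized transfer operators are shift equivalent. For symmetric operators, this means that their $H$-twisted partition functions agree at every length. One copy of the data and two scalar channels suffice as padding, and one scalar channel suffices when $H$ is trivial. That channel cannot be removed. On every such manifold there is a density that an equivariant coupling flow generates exactly from i.i.d. noise with one extra channel, but that no equivariant coupling flow of any depth generates exactly without padding.

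## 1 Introduction

An equivariant normalizing flow turns an invariant prior into an invariant density with a computable likelihood. The first question about such models is whether the required map exists. Bose, Brubaker and Kobyzev (2021) answered it for a compact group acting on a compact manifold, by making the argument of Moser (1965) equivariant. They also introduced $G$-coupling layers, which avoid the ODE solvers of continuous flows. Their work leaves two gaps: the Moser map is not shown to be a finite stack of such layers, and existence in the non-compact setting is posed as an open problem.

The two gaps meet at the most widely used non-compact symmetry, translation. A convolutional flow has weights that do not depend on the size of its input, and in lattice field theory it is routinely trained at one size and run at another (Abbott et al., 2022). At each fixed size Moser's theorem supplies an equivariant map, but that map is global and changes with the size. When can one finite stack of local, locally invertible layers do the job at all sizes?

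**Present work.** We answer this question for sequences with smooth positive nearest-neighbour densities on a closed connected manifold. The invariant that replaces total volume is the transfer operator, up to shift equivalence. Our contributions are as follows.

- We prove that shift equivalence is necessary and sufficient for a padded finite $G$-coupling flow to exist (Theorem 1). For symmetric transfer operators the complete invariant is the nonzero spectrum, together with the action of $H$ on each eigenspace (Theorem 2).
- We deduce, for trivial $H$, that coupling flows with one extra channel lose nothing against two competing architectures. They match finite-range continuous flows between symmetric models. They also match local, locally invertible flows without weight sharing between positive semidefinite models (Corollary 2).
- We prove that this extra channel is necessary for exact generation, however many channels the data already has (Theorem 3).

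All statements concern exact transport. The layers are general smooth coupling layers, not only affine ones, and we give no bound on the depth.

## 2 Background and Preliminaries

### 2.1 Invariant Densities on Sequences

Throughout, $M$ is a closed connected manifold of dimension $k\ge1$, with a smooth action of a compact Lie group $H$ and an invariant Riemannian metric of volume one. The circle $\mathbb T$ carries the trivial action. We write $\lambda$ for normalized volume and $\mathcal L=-\operatorname{div}\nabla$.

A *space* is a closed Riemannian manifold, possibly disconnected, with an isometric action of $H$. Finite sets $\Sigma$ carry counting measure and the trivial action. A *kernel* on $X\times Y$ is a smooth real function with $K(hx,hy)=K(x,y)$ for all $h\in H$. We identify it with its integral operator $L^2(Y)\to L^2(X)$, so products of kernels are compositions. *Positive* always means pointwise strictly positive.

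**Definition 2.1.** A *model* is a positive kernel $A$ on $M\times M$ with spectral radius one. It defines, on the ring of each length $n\geq1$, the density
$$p_n^A(x)=\frac1{Z_n(A)}\prod_{i\in\mathbb Z/n}A(x_i,x_{i+1}),\qquad Z_n(A)=\operatorname{tr}A^n .$$

Every smooth invariant nearest-neighbour energy gives a model after a constant is added. By the theorem of Jentzsch (1912), $A^n(x,y)\to u(x)v(y)$ uniformly, where $u,v$ are positive invariant right and left eigenfunctions with $\int uv=1$. Hence $Z_n(A)\to1$. The densities $p_n^A$ converge locally to the stationary Markov chain $\mu_A$ on $M^{\mathbb Z}$ with transition density $A(x,y)u(y)/u(x)$.

### 2.2 Coupling Flows

Let $G=\mathbb Z\times H$ act on sequences by translation and sitewise.

**Definition 2.2.** A *$G$-coupling layer* of radius $r$ on a connected space $N$ is given by an equivariant splitting $N\cong N'\times N''$ and a map $(y,z)\mapsto(y,z')$ of the form
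$$z_i'=\Phi(y_{i-r},\dots,y_{i+r};z_i).$$
Here $\Phi$ is smooth, $H$-equivariant, independent of $i$, and a diffeomorphism in its last argument. We allow $N'$ to be a point. A *$G$-coupling flow* is a finite composition of such layers.

The same formula acts on every ring and on $N^{\mathbb Z}$. Its inverse is again a coupling layer, and its log-Jacobian is a sum of one term per site.

*Padding by $W$* means taking $N=M\times W$ and using $p_n^A\otimes\lambda^n$. We require the padding to be uniform and independent of the data at both ends of the flow, so the likelihood remains exact. A map between sequences is *local* if its $i$-th output is a measurable function of the inputs within a fixed distance of $i$.

### 2.3 Shift Equivalence

The following notions are the kernel versions of those of Williams (1973).

**Definition 2.3.** Models $A,B$ are *shift equivalent* if there are kernels $R,S$, of arbitrary sign, and an integer $\ell\ge1$ with
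$$AR=RB,\qquad SA=BS,\qquad RS=A^\ell,\qquad SR=B^\ell. \tag{1}$$

Now let $P,P'$ be positive kernels on spaces of the form $M\times\Sigma$, with possibly different finite sets $\Sigma$. They differ by a *step* if $P=RS$ and $P'=SR$ for some positive kernels $R,S$. We write $P\sim P'$ if they are joined by a finite chain of steps. This relation is symmetric, transitive and preserved by transposition.

## 3 Existence of Equivariant Finite Flows

**Theorem 1.** *Let $A,B$ be models. Put $W=\mathbb T$ if $H$ is trivial, and $W=M\times\mathbb T^2$ otherwise. The following are equivalent.*

*(a) $A$ and $B$ are shift equivalent.*

*(b) One $G$-coupling flow on $M\times W$, with layers of radius one, carries $p_n^A\otimes\lambda^n$ to $p_n^B\otimes\lambda^n$ for every $n\ge1$.*

*(c) For some space $W'$, a $G$-equivariant local bijection of $(M\times W')^{\mathbb Z}$ with local inverse carries $\mu_A\otimes\lambda^{\mathbb Z}$ to $\mu_B\otimes\lambda^{\mathbb Z}$.*

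*Proof.* Letting $n\to\infty$ shows that (b) implies (c). That (c) implies (a) is proved in §B.1, where $R$ and $S$ arise as conditional expectations. The main implication, from (a) to (b), is proved in §4.2. ∎

Condition (c) requires no smoothness and no particular architecture. So $G$-coupling layers achieve every transport between models that any local, locally invertible equivariant map can achieve.

For symmetric kernels the criterion takes the same form as Moser's. Define the twisted partition function
$$Z_n(A,h)=\int A(x_1,x_2)\cdots A(x_{n-1},x_n)\,A(x_n,hx_1)\,d\lambda^n .$$

**Theorem 2.** *For symmetric models $A,B$, each of the following is equivalent to the conditions of Theorem 1.*

*(d) $Z_n(A,h)=Z_n(B,h)$ for all $h\in H$ and all $n\ge1$, or equivalently for all $h$ and all large $n$.*

*(e) For every $\alpha\ne0$, the $\alpha$-eigenspaces of $A$ and $B$ are isomorphic representations of $H$.*

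*Proof.* Let $\rho_hf(x)=f(h^{-1}x)$. Then
$$Z_n(A,h)=\operatorname{tr}(A^n\rho_h)=\sum_{\alpha\neq0}\alpha^n\chi^A_\alpha(h),$$
where $\chi_\alpha^A$ is the character of the $\alpha$-eigenspace and the sum converges absolutely. By (1) and cyclicity of the trace, (a) implies (d) for $n\ge\ell$.

Assume (d) for large $n$. If the characters differed, take the largest $|\alpha|$ at which they do. Dividing by $|\alpha|^n$ and letting $n\to\infty$ along even and odd integers gives a contradiction. Thus (e) holds, and (e) gives (d) for all $n$.

Finally, assume (e). Isomorphic orthogonal representations are isometrically isomorphic. So there is an equivariant partial isometry $V$ from $(\ker B)^\perp$ onto $(\ker A)^\perp$ with $AV=VB$. The operators $R=AVB$ and $S=BV^*A$ are kernels by Lemma 1 below, and they satisfy (1) with $\ell=4$. ∎

For trivial $H$, two symmetric models are therefore related by a padded finite flow exactly when the total volumes $Z_n$ agree at every length. For example, take two isospectral manifolds (Milnor, 1964) and regard their heat kernels as models on the product of the two. Theorem 2 shows that their Brownian motions, sampled at integer times and padded, are related by a finite coupling flow.

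## 4 Constructing $G$-Coupling Flows

### 4.1 A Step Is a Pair of Layers

**Proposition 1.** *Let $X,Y$ be connected spaces of volume one, and let $R,S$ be positive kernels on $X\times Y$ and $Y\times X$. Two $G$-coupling layers of radius one on $X\times Y$ carry $p_n^{RS}\otimes\lambda^n$ to $\lambda^n\otimes p_n^{SR}$ for every $n$.*

*Proof.* Given a smooth positive probability density $\pi$ on $Y$, solve $\mathcal L\phi=\pi-1$. Let $\Phi_\pi$ be the time-one map of the vector field $\nabla\phi/(1-t+t\pi)$. By the continuity equation, $\Phi_\pi$ carries $\lambda$ to $\pi$. It depends smoothly on any smooth parameters in $\pi$, and the construction commutes with isometries.

For the first layer, replace $y_i$ by $\Phi_{\pi_i}(y_i)$, where
$$\pi_i(y)=\frac{R(x_i,y)S(y,x_{i+1})}{RS(x_i,x_{i+1})}.$$
The joint density becomes proportional to $\prod_iR(x_i,y_i)S(y_i,x_{i+1})$. Under it, $y$ has density $p_n^{SR}$. Given $y$, the $x_i$ are independent, with densities
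$$\pi_i'(x)=\frac{S(y_{i-1},x)R(x,y_i)}{SR(y_{i-1},y_i)}.$$
The second layer replaces $x_i$ by $\Phi_{\pi'_i}^{-1}(x_i)$. ∎

### 4.2 From Shift Equivalence to Layers

The difficulty is that (1) involves signed kernels and a lag $\ell$, whereas a step needs positive kernels and lag one.

**Proposition 2.** *If two models $A,B$ are shift equivalent, then $A\sim B$.*

*Proof sketch.* The full proof is in §A. A binary control sequence selects $A$ on long runs of zeros and $B$ on long runs of ones, with $R$ and $S$ at the interfaces. By (1), a long product of these kernels does not depend on the middle of the control sequence. Refactoring shortens the window of control letters that each kernel reads, until only one letter is read.

This leaves two positive kernels $Q_0\sim A$ and $Q_1\sim B$ on one space. The segment between them plays the part of Moser's linear interpolation. Its direction $Q_1-Q_0$ is strictly triangular for a finite flag of closed subspaces. Each small move in a triangular direction is realized exactly by finitely many steps. ∎

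*Proof that (a) implies (b) in Theorem 1.* By Proposition 2 there is a chain $A=P_0,\dots,P_m=B$ on spaces $Y_j=M\times\Sigma_j$. We may take $m$ even. Indeed, Lemma 2 gives a positive factorization $A=K_1K_2K_3$, whose cyclic permutations form a closed chain of length three.

Lemma 6 replaces the spaces by connected ones.

- If $H$ is trivial, replace each intermediate $Y_j$ by $\mathbb T$ for odd $j$ and by $M$ for even $j$.
- In general, replace every $\Sigma_j$ by $\mathbb T$. All spaces become $M\times\mathbb T$, and $P_0,P_m$ become $A,B$ padded by a circle.

Now apply Proposition 1 to each step. The model moves back and forth between two registers while the other register holds uniform noise. Since $m$ is even, it ends in the register where it started. ∎

**Remark 1.** Longer interactions reduce to this setting with more padding. Let the weight be $\prod_iK(x_i,\dots,x_{i+r})$, with $r\ge2$ and $K$ smooth, positive and invariant. Lemmas 2 and 6 give a positive factorization
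$$K=\int_{M\times\mathbb T} R(x_0,\dots,x_{r-1};w)\,S(w;x_r)\,dw .$$
Attach $w$ to site $r-1$. As in Proposition 1, one coupling layer turns uniform padding into these variables. The resulting weight has range $r-1$, and the procedure can be repeated.

### 4.3 Representation Capabilities of $G$-Coupling Flows

**Corollary 1.** *A model $A$ is generated from uniform i.i.d. noise by a padded $G$-coupling flow, in the sense of Theorem 1(b), if and only if some power of $A$ has rank one.*

*Proof.* If $A$ is shift equivalent to the constant kernel $B=1$, then $A^{\ell+1}=RBS$ has rank one. Conversely, if $A^\ell$ has rank one, it equals $u(x)v(y)$. Then (1) holds with $R(x,y)=u(x)$ and $S(x,y)=v(y)$. ∎

**Corollary 2.** *Let $H$ be trivial and let $A,B$ be symmetric models. A $G$-coupling flow as in Theorem 1(b), with one extra channel, exists in each of the following cases.*

*(i) A continuous flow $\dot x_i=\xi_t(x_{i-r},\dots,x_{i+r})$, with one fixed smooth field $\xi$, carries $p_n^A$ to $p_n^B$ for all large $n$.*

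*(ii) $A$ and $B$ are positive semidefinite operators, and some local bijection with local inverse carries $\mu_A$ to $\mu_B$, possibly after padding. This bijection need not commute with any translation.*

*Proof.* (i) A constant configuration stays constant, and its motion does not depend on $n$. For $n>2r$, the divergence along its path is $n$ times a quantity independent of $n$. The change of variables formula at that configuration gives $\log Z_n(B)-\log Z_n(A)=cn$. Both logarithms tend to zero, so $c=0$ and Theorem 2 applies.

(ii) Let $\alpha_j$ and $\beta_j$ be the eigenvalues of $A$ and $B$ in decreasing order. The Markov operators of the two chains are unitarily equivalent to $A$ and $B$. For these operators, equation (4) in §B.1 gives $A^{n+2r}=R_0B^nS_{n+r}$, where $R_0$ and $S_{n+r}$ are contractions. Comparing singular values yields $\alpha_j^{n+2r}\le\beta_j^n$ for all $n$, so $\alpha_j\le\beta_j$. By symmetry the spectra agree, and Theorem 2 applies. ∎

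### 4.4 Padding Is Necessary

One might expect that data with many channels could serve as its own padding. It cannot.

**Theorem 3.** *Let $H$ be trivial. On every $M$ there is a model $A$ with $A^2\equiv1$ and the following properties.*

*(i) For even $n$, one coupling layer with a checkerboard mask carries $\lambda^n$ to $p_n^A$.*

*(ii) With one extra channel, one $G$-coupling flow carries uniform noise to $p_n^A\otimes\lambda^n$ for every $n$.*

*(iii) For no $n\ge3$ and no smooth positive density $q$ on $M$ does a $G$-coupling flow on $M$, of any depth and radius, carry $q^{\otimes n}$ to $p_n^A$.*

*Proof sketch.* The full proof is in §C. We choose $A$ to satisfy no algebraic differential equation over $\mathbb Q$ near one point of the diagonal. At a constant configuration, equivariance forces every layer to act on all sites in the same way. No output of a layer can then depend freely on all coordinates of two adjacent sites. This restriction survives composition and is inherited by the log-Jacobian, while $\log A$ violates it. ∎

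The main case is $M=\mathbb T^k$, where many splittings into passive and active channels are available. For this density, full translation equivariance costs exactly one channel.

## 5 Related Work

Equivariant flows were studied by Köhler et al. (2020) and Katsman et al. (2021). Bose et al. (2021) introduced the layers on which Definition 2.2 is modelled. Lüscher (2010) applied Moser's theorem to lattice gauge theory at fixed volume. The coupling flows of Boyda et al. (2020) use masks that retain only a sublattice of translations, which is the situation compared with full equivariance in Corollary 2 and Theorem 3.

Universality theorems for coupling flows (Teshima et al., 2020; Draxler et al., 2024; Rehman and Friesecke, 2026) concern approximation in a fixed dimension. Padding has been used to obtain universality (Zhang et al., 2020) and equivariance (Midgley et al., 2023). We know of no earlier necessary and sufficient criterion for exact transport by a finite convolutional flow at all sizes.

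The closest mathematics is in symbolic dynamics. Williams (1973) introduced both relations of §2.3 for matrices, and §B.1 is a probabilistic form of his argument that conjugacy implies shift equivalence. The two relations differ for primitive integer matrices (Kim and Roush, 1999). Boyle (2008, Conjecture 5.1) asked whether they agree for positive rational matrices.

Boyle, Kim and Roush (2013), developing earlier work of Kim and Roush, proved that positive real matrices joined by a path of positive shift equivalent matrices are joined by a chain of steps. Our Lemmas 3 and 4 adapt their use of nilpotent extensions and conjugations near the identity. Absorbing a small signed block into a positive one goes back to Boyle and Handelman (1991). We cannot quote these matrix results, because our operators have infinite rank, must remain smooth and must commute with $H$. The switching construction of §A.3 supplies the path that such methods need.

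Theorem 3 is in the tradition of Ostrowski (1920), who used differential transcendence to rule out superpositions. Counting variables does not suffice here, since a layer may read more variables than the interaction does. We use Kähler differentials (Johnson, 1969) and characteristic varieties instead.

## 6 Conclusion

For smooth positive nearest-neighbour densities on sequences in a closed connected manifold, shift equivalence decides whether a padded equivariant finite flow exists. Coupling layers suffice whenever any local, locally invertible equivariant map does. Without internal symmetry, one extra channel is always enough and is sometimes necessary.

The proof of sufficiency uses the one-dimensional order of the sites. The corresponding classification on $\mathbb Z^2$ remains open, as do non-compact state spaces and bounds on the depth.

## References

- R. Abbott et al. Aspects of scaling and scalability for flow-based sampling of lattice QCD. arXiv:2211.07541, 2022.
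- A. J. Bose, M. Brubaker, I. Kobyzev. Equivariant finite normalizing flows. arXiv:2110.08649, 2021.
- D. Boyda et al. Sampling using $SU(N)$ gauge equivariant flows. arXiv:2008.05456, 2020.
- M. Boyle. Open problems in symbolic dynamics. *Contemp. Math.* 469, 2008.
- M. Boyle, D. Handelman. The spectra of nonnegative matrices via symbolic dynamics. *Ann. of Math.* 133, 1991.
- M. Boyle, K. H. Kim, F. W. Roush. Path methods for strong shift equivalence of positive matrices. *Acta Appl. Math.* 126, 2013.
- F. Draxler, S. Wahl, C. Schnörr, U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. ICML, 2024.
- R. Hotta, K. Takeuchi, T. Tanisaki. *D-Modules, Perverse Sheaves, and Representation Theory.* Birkhäuser, 2008.
- R. Jentzsch. Über Integralgleichungen mit positivem Kern. *J. Reine Angew. Math.* 141, 1912.
- J. Johnson. Kähler differentials and differential algebra. *Ann. of Math.* 89, 1969.
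- I. Katsman et al. Equivariant manifold flows. NeurIPS, 2021.
- K. H. Kim, F. W. Roush. The Williams conjecture is false for irreducible subshifts. *Ann. of Math.* 149, 1999.
- J. Köhler, L. Klein, F. Noé. Equivariant flows: exact likelihood generative learning for symmetric densities. ICML, 2020.
- M. Lüscher. Trivializing maps, the Wilson flow and the HMC algorithm. *Comm. Math. Phys.* 293, 2010.
- L. Midgley et al. SE(3) equivariant augmented coupling flows. NeurIPS, 2023.
- J. Milnor. Eigenvalues of the Laplace operator on certain manifolds. *PNAS* 51, 1964.
- J. Moser. On the volume elements on a manifold. *Trans. AMS* 120, 1965.
- A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8, 1920.
- Z. U. Rehman, G. Friesecke. Sampling Boltzmann distributions via normalizing flow approximation of transport maps. arXiv:2603.14258, 2026.
- T. Teshima et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. NeurIPS, 2020.
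- R. F. Williams. Classification of subshifts of finite type. *Ann. of Math.* 98, 1973; erratum 99, 1974.
- H. Zhang, X. Gao, J. Unterman, T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. ICML, 2020.

## A Proof of Proposition 2

### A.1 Factoring Kernels

**Lemma 1.** *If $K_1,K_2$ are kernels and $C$ is a bounded equivariant operator, then $K_1CK_2$ is a kernel. If a kernel has polar decomposition $D=V|D|$, then $|D|^\alpha$ and $V|D|^\alpha$ are kernels for every $\alpha>0$.*

*Proof.* The first operator has the smooth kernel $\langle K_1(x,\cdot),CK_2(\cdot,y)\rangle$.

For the second claim, write the singular value decomposition $D=\sum_js_ju_j\otimes v_j$. Since $D(1+\mathcal L)^s$ is bounded for every $s$, Weyl's law shows that $s_j$ decays faster than every power of $j$. From $u_j=Dv_j/s_j$ we get $\|u_j\|_{(s)}\le C_s/s_j$ in every Sobolev norm. Interpolating with $\|u_j\|_{L^2}=1$ gives $\|u_j\|_{(s)}\le C_{s,\eta}s_j^{-\eta}$ for every $\eta>0$. The same holds for $v_j$. Hence $\sum s_j^\alpha v_j\otimes v_j$ and $\sum s_j^\alpha u_j\otimes v_j$ converge in $C^\infty$. Both commute with $H$ because $D$ does. ∎

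**Lemma 2.** *A positive kernel $K$ on $X\times Y$ is a product of two positive kernels through the space $Y\times\{1,2,3\}$.*

*Proof.* By Lemma 1, $K=K_1K_2$ with signed kernels on $X\times Y$ and $Y\times Y$. Let $\mathbf 1$ be the constant kernel on $X\times Y$, and let $J$ be the averaging projection on $Y$. For $0<t<1$ put $\Theta_t=(1-t)e^{-t\mathcal L}+tJ$. This kernel is positive, $\mathbf 1\Theta_t=\mathbf 1J=\mathbf 1$, and $K_2\Theta_t\to K_2$ uniformly as $t\to0$.

Fix $0<2c<\min K$, and fix $\delta>0$ with $\delta\|K_1\|_\infty<c$. With $E=K_2(I-\Theta_t)/(2\delta)$ we have
$$K=(K-2c\mathbf 1)\Theta_t+(c\mathbf 1+\delta K_1)(J+E)+(c\mathbf 1-\delta K_1)(J-E).$$
For small $t$ all six factors are positive. ∎

For the rest of §A, all spaces have the form $M\times\Sigma$. This class is closed under disjoint unions and under the factorization of Lemma 2.

**Lemma 3.** *Let $P$ be a positive kernel on $Y\times Y$.*

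*(i) If $\Gamma$ is a kernel with $\Gamma^2=0$, then $P\sim(I-\epsilon\Gamma)P(I+\epsilon\Gamma)$ for all small $|\epsilon|$.*

*(ii) Suppose $Y=Y'\times\{\pm1\}$ and $P((y,\sigma),(z,\tau))$ does not depend on $\sigma$. Then $P\sim\bar P$, where $\bar P(y,z)=\sum_\tau P((y,\sigma),(z,\tau))$.*

*Proof.* (i) Factor $P=RS$ positively. For small $|\epsilon|$, the kernels $(I-\epsilon\Gamma)R$ and $S(I+\epsilon\Gamma)$ are positive, and their product in the reverse order is $SR$.

(ii) Let $\pi:L^2(Y')\to L^2(Y)$ be the pullback. Then $P=\pi K$ and $\bar P=K\pi$ for a positive kernel $K$. Factor $K=RS$ positively. Both $P=(\pi R)S$ and $\bar P=R(S\pi)$ are one step from $S\pi R$. ∎

### A.2 Triangular Perturbations

**Lemma 4.** *Let $Q$ be a positive kernel and $D$ a kernel on $Y\times Y$, with $DQ^jD=0$ for all $j\ge0$. Suppose that $DQ^m=0$ or $Q^mD=0$ for some $m\ge1$. Then $Q\sim Q+\epsilon D$ for all small $|\epsilon|$.*

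*Proof.* By transposition we may assume $DQ^m=0$. Put $T=|D|^{1/(m+1)}$ and $U=VT$, where $D=V|D|$. These are kernels by Lemma 1, and $D=UT^m$. Moreover $\ker T=\ker D$, and the range of $U$ lies in the closure of the range of $D$. Therefore
$$TQ^m=0,\qquad TQ^jU=0\quad(j\ge0). \tag{2}$$

Fix $\delta>0$ with $\delta(\|U\|_\infty+m\|T\|_\infty)<\frac12\min Q$. Consider the following block matrices, with blocks indexed by $0,1,\dots,m$:
$$\mathcal P_\epsilon=\begin{pmatrix}Q+\epsilon D&X\\0&N\end{pmatrix},\qquad \gamma=\begin{pmatrix}0&0\\\rho&0\end{pmatrix}.$$
Here $X=(\delta U,0,\dots,0)$. The matrix $N$ has entries $N_{j,j+1}=\delta T$ for $1\le j<m$ and zeros elsewhere. The column $\rho$ has entries $\rho_j=\delta^{-j}T^{m+1-j}Q^{j-1}$ for $1\le j\le m$.

Using (2), we have $X\rho=D$, $N\rho=\rho Q$ and $\rho X=0$. Hence
$$(I-\epsilon\gamma)\,\mathcal P_0\,(I+\epsilon\gamma)=\mathcal P_\epsilon. \tag{3}$$

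To any block matrix $\mathcal K$ of kernels associate the kernel on $Y\times\{\pm1\}^m$ given by
$$\widehat{\mathcal K}((y,\sigma),(z,\tau))=2^{-m}\sum_{i,j=0}^m\sigma_i\tau_j\,\mathcal K_{ij}(y,z),\qquad\sigma_0=\tau_0=1 .$$
This correspondence is linear, and it is multiplicative because $2^{-m}\sum_\tau\tau_i\tau_j=\delta_{ij}$. For small $|\epsilon|$ the kernel $\widehat{\mathcal P}_\epsilon$ is positive, by the choice of $\delta$. Equation (3) and Lemma 3(i) give $\widehat{\mathcal P}_0\sim\widehat{\mathcal P}_\epsilon$.

The last block row of $\mathcal P_\epsilon$ vanishes, so $\widehat{\mathcal P}_\epsilon$ does not depend on $\sigma_m$. Summing over $\tau_m$ deletes the last block row and column, and leaves a positive kernel of the same form. Applying Lemma 3(ii) $m$ times gives $\widehat{\mathcal P}_\epsilon\sim Q+\epsilon D$. This also holds at $\epsilon=0$, which completes the proof. ∎

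**Lemma 5.** *Let $Q_0,Q_1$ be positive kernels on $Y\times Y$. For a binary word $w$, write $Q_w=Q_{w_1}\cdots Q_{w_n}$. Suppose that for some $m\ge1$,*
$$Q_u(Q_1-Q_0)Q_v=0\quad\text{whenever }|u|=|v|=m .$$
*Then $Q_0\sim Q_1$.*

*Proof.* For $0\le j\le m$, let $V_j$ be the closed span of the ranges of the $Q_v$ with $|v|=j$, and let
$$V_{m+1+j}=\{f\in V_m:\ Q_uf=0\text{ whenever }|u|=m-j\}.$$
These closed $H$-invariant subspaces decrease from $V_0=L^2(Y)$ to $V_{2m+1}=0$. Both $Q_0$ and $Q_1$ preserve $V_m$, and both map $V_j$ into $V_{j+1}$ for $j\ne m$. By the hypothesis, $E=Q_1-Q_0$ maps $V_j$ into $V_{j+1}$ for every $j\le 2m$, including $j=m$.

Factor $E=E_1E_2$ into kernels by Lemma 1. Let $F_j$ be the closure of $E_2V_j$, and let $q_j$ be the orthogonal projection onto $F_j\ominus F_{j+1}$. The operators $D_j=E_1q_jE_2$ are kernels by Lemma 1, and
$$E=\sum_{j=0}^{2m}D_j,\qquad \operatorname{ran}D_j\subset V_{j+1},\qquad D_jV_{j+1}=0 .$$
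In particular $D_jV_i\subset V_{i+1}$ for all $i$.

For $s\in\mathbb R^{2m+1}$ put $Q=Q(s)=Q_0+\sum_js_jD_j$. Then $Q$ preserves every $V_i$, the range of $Q^m$ lies in $V_m$, and $Q^mV_{m+1}=0$. It follows that $D_jQ^iD_j=0$ for all $i\geq0$. It also follows that $D_jQ^m=0$ for $j<m$, and $Q^mD_j=0$ for $j\ge m$.

The set of $s$ for which $Q(s)$ is positive is open and convex. By Lemma 4, the class of $Q(s)$ is locally constant along every line in this set parallel to a coordinate axis. The points $(0,\dots,0)$ and $(1,\dots,1)$ are joined inside the set by finitely many segments of such lines. Thus $Q_0\sim Q_1$. ∎

### A.3 Switching Between Two Models

A *switching system of order $r$* consists of spaces $Y_u$ for $u\in\{0,1\}^r$ and positive kernels $K_w$ on $Y_{w^-}\times Y_{w^+}$ for $w\in\{0,1\}^{r+1}$. Here $w^-$ is $w$ without its last letter, and $w^+$ is $w$ without its first letter.

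For a longer word $w$, let $\Pi(w)$ be the ordered product of the kernels of its consecutive subwords of length $r+1$. Call the system *forgetful* if there is an $m$ such that $\Pi(w)$ depends only on the length of $w$ and on its first and last $m$ letters. The *ends* of the system are the kernels of the two constant words.

*Proof of Proposition 2.* Assume (1).

**Step 1: positive interfaces.** The kernels $A^jRB^j$ and $B^jSA^j$ also satisfy (1), with lag $\ell+4j$. They converge uniformly to $c\,u_A\otimes v_B$ and $c'\,u_B\otimes v_A$ for some constants $c,c'$. Their product tends to $u_A\otimes v_A$, so $cc'=1$. Taking $j$ large, and changing both signs if necessary, we may assume that $R,S$ are positive.

Replacing $R$ by $AR$ if necessary, we may also assume $\ell=2L$. By Lemma 2, $R=R_1\cdots R_L$ and $S=S_1\cdots S_L$ with positive factors.

**Step 2: a forgetful system with ends $A,B$.** Given $w\in\{0,1\}^{\mathbb Z}$, first turn every run of ones shorter than $L$ into zeros. In the result, turn every run of zeros shorter than $L$ into ones. Call the outcome $\omega$. All its runs have length at least $L$, and $\omega_i$ depends only on $w_{i-2L},\dots,w_{i+2L}$. Constant sequences are unchanged.

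Assign a kernel to each site as follows.

- The first $L$ sites of a run of ones in $\omega$ receive $R_1,\dots,R_L$. Its other sites receive $B$.
- The first $L$ sites of a run of zeros receive $S_1,\dots,S_L$. Its other sites receive $A$.

A run that is infinite to the left has no first sites. Adjacent kernels are composable, and the kernel at $i$ is determined by $w_{i-3L},\dots,w_{i+2L}$. This defines a switching system of order $5L+1$ with ends $A,B$.

Call the cut between sites $i$ and $i+1$ *clean* if it does not split a block $R_1\cdots R_L$ or $S_1\cdots S_L$, and call $\omega_i$ its type. By (1) and induction, the product of the kernels between two clean cuts at distance $n$ is
$$A^n,\qquad RB^{n-L},\qquad SA^{n-L},\qquad B^n$$
when their types are $00$, $01$, $10$, $11$ respectively.

Each end of a long interval lies within distance $L$ of a clean cut inside the interval. The position and type of that cut, and the leftover factors, depend only on boundedly many letters at that end. So the system is forgetful.

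**Step 3: lowering the order.** Take a forgetful system of order $r\ge1$. Define a positive kernel on $\bigsqcup_uY_u$ whose $(u,v)$ block is $K_w$ if $(u,v)=(w^-,w^+)$, and is the constant $1$ if there is no such $w$. Factor it by Lemma 2 through a space $Z$. This gives positive kernels $R_u'$ on $Y_u\times Z$ and $S_u'$ on $Z\times Y_u$ with
$$K_w=R'_{w^-}S'_{w^+}.$$

The kernels $K'_u=S'_uR'_u$, for $|u|=r$, form a system of order $r-1$ in which every space is $Z$. Its ends are one step from the old ends. If $u$ and $v$ are the first and last $r$ letters of $w$, then $\Pi'(w)=S'_u\,\Pi(w)\,R'_v$. So the new system is forgetful.

**Step 4.** Repeating Step 3 gives a forgetful system of order zero. It consists of positive kernels $Q_0\sim A$ and $Q_1\sim B$ on a single space. Forgetfulness implies the hypothesis of Lemma 5, so $A\sim B$. ∎

## B Remaining Parts of Theorem 1

### B.1 Necessity of Shift Equivalence

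Let $X=(X_i)$ be the padded $A$-chain, and let $Y=F(X)$ be the padded $B$-chain. Write $x_i,y_i$ for their $M$-components. For now, assume only that $F$ and $F^{-1}$ are local, and take $r$ strictly larger than both radii.

Conjugating $A$ and $B$ by their positive eigenfunctions does not affect shift equivalence. So we may regard them as the Markov operators of the two chains. Define
$$R_jf(x)=\mathbb E[f(y_{j+r})\mid x_j=x],\qquad S_jg(y)=\mathbb E[g(x_{j+r})\mid y_j=y].$$
These are contractions between the $L^2$ spaces of the stationary laws.

The variable $y_{j+r}$ is a function of $X_{>j}$, and $x_j$ is a function of $Y_{\le j+r}$. The same holds with the two chains exchanged. Also, the law of $X_{>j}$ given $X_{\le j}$ depends only on $x_j$, and likewise for $Y$.

Conditioning first on $X_{\le j+1}$, or first on $Y_{\le j+r}$, shows that both $AR_{j+1}f$ and $R_jBf$ equal $\mathbb E[f(y_{j+r+1})\mid x_j]$. Conditioning first on $Y_{\le j+r}$ also gives $R_jS_{j+r}g=\mathbb E[g(x_{j+2r})\mid x_j]$. By symmetry,
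$$AR_{j+1}=R_jB,\quad BS_{j+1}=S_jA,\quad R_jS_{j+r}=A^{2r},\quad S_jR_{j+r}=B^{2r}. \tag{4}$$

If $F$ is $G$-equivariant, then $R_j$ and $S_j$ are independent of $j$ and commute with $H$. By Lemma 1, $AR_0B$ and $BS_0A$ are kernels. They satisfy (1) with $\ell=2r+4$. ∎

### B.2 Changing the Intermediate Spaces

**Lemma 6.** *Let $Z$ be a closed Riemannian manifold, possibly disconnected or finite. Let $W$ be a closed connected one of positive dimension and volume one. Let $\mathcal B$ be a bounded subset of $C^\infty(Z)$ whose members are bounded below by some $c>0$. Then there is a continuous linear map $\iota:C^\infty(Z)\to C^\infty(W)$ that preserves $L^2$ inner products, sends constants to constants, and satisfies $\iota f>0$ for all $f\in\mathcal B$.*

*Proof.* By rescaling, assume that $Z$ has volume one. Let $C$ bound the functions in $\mathcal B$. Choose a closed coordinate ball $W_1\subset W$ so small that $\theta=1-\lambda(W_1)$ satisfies $2C(\theta^{-1/2}-1)<c/4$.

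Inside $W_1$, choose smooth functions $b_1,b_2,\dots$ of mean zero and unit $L^2$ norm, supported in disjoint balls of radii comparable to $j^{-2}$. Rescaled copies of one function will do, in a chart where $\lambda$ is Lebesgue measure. Each $C^s$ norm of $b_j$ then grows polynomially in $j$.

Let $e_0=1,e_1,\dots$ be an orthonormal basis of Laplace eigenfunctions on $Z$. The coefficients $f_j=\langle f,e_j\rangle$ decay faster than every power of $j$, uniformly on $\mathcal B$. Fix $m$ with
$$\sum_{j>m}|f_j|\,(\|e_j\|_\infty+\|b_j\|_\infty)<c/8\qquad(f\in\mathcal B).$$

Partition $Z$ into small Borel cells $Z_a$, and pick points $z_a\in Z_a$. Choose smooth functions $\psi_a:W\to[0,1]$ with disjoint supports outside $W_1$, such that $\int\psi_a$ and $\int\psi_a^2$ approximate $\theta\operatorname{vol}(Z_a)$ with small total error. For $1\le j\le m$ put
$$\tilde g_j=\sum_ae_j(z_a)\psi_a .$$

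As these approximations are refined, the $\tilde g_j$ stay uniformly bounded. The Gram matrix of $1,\tilde g_1,\dots,\tilde g_m$ tends to $\operatorname{diag}(1,\theta,\dots,\theta)$. Gram–Schmidt therefore gives orthonormal functions $1,g_1,\dots,g_m$ with $\|g_j-\theta^{-1/2}\tilde g_j\|_\infty\to0$. They are orthogonal to all the $b_j$.

Set $\iota e_0=1$, $\iota e_j=g_j$ for $1\le j\le m$, and $\iota e_j=b_j$ for $j>m$. This map preserves inner products, and the polynomial growth of the $b_j$ makes it continuous on $C^\infty(Z)$. For $f\in\mathcal B$, the function $\iota f$ differs from
$$f_0+\sum_a\psi_a\,(f(z_a)-f_0)$$
by at most $c/2+o(1)$, uniformly in $f$. At each point, the displayed function is a convex combination of numbers that are at least $c$. So $\iota f>0$ for a fine enough approximation. ∎

Here is how the lemma is applied to a chain $P_{j-1}=R_jS_j$, $P_j=S_jR_j$. Let $Z$ be either the factor $\Sigma_j$ of $Y_j$ or, when $H$ is trivial, all of $Y_j$. This variable occurs once in each of $R_j,S_j,R_{j+1},S_{j+1}$; at an end of the chain only two of these are present. Let $\mathcal B$ consist of all sections of these kernels in that variable, and apply $\iota$ in that variable.

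The kernels remain smooth, invariant and positive. Integrals over $Z$ of products are unchanged, so all the chain relations persist. Doing this for one $j$ at a time gives the replacements used in §4.2.

## C Proof of Theorem 3

### C.1 The Model

Choose four disjoint charts $C_1,\dots,C_4$ in $M$, each identified with the same small cube $C\subset\mathbb R^k$ centred at $0$, with $\lambda$ equal to Lebesgue measure. By Borel's lemma there is a function $e\in C_c^\infty(C\times C)$ with $e(0,0)=0$ and $|e|<1$, such that the partial derivatives of $\log(1+e)$ at $(0,0)$ of all positive orders are algebraically independent over $\mathbb Q$.

Let $\alpha=(1,-1,1,-1)$ and $\beta=(1,1,-1,-1)$. Put $A=1+E$, where $E=\alpha_s\beta_te$ on $C_s\times C_t$ and $E=0$ elsewhere. Since $\sum\alpha_s=\sum\beta_s=\sum\alpha_s\beta_s=0$, the kernel $E$ has zero marginals and $E^2=0$. Thus $A$ is a model and $A^2\equiv1$.

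For even $n$, the even sites under $p_n^A$ are independent and uniform. The odd sites are conditionally independent given the even ones. The maps $\Phi_\pi$ of Proposition 1 then give (i). Corollary 1 gives (ii).

### C.2 Reduction to Power Series

Suppose that a flow as in (iii) exists for some $n\ge3$. Consider its inverse near the constant configuration at the centre of $C_1$. Every layer maps constant configurations to constant configurations.

At each stage choose one chart for all sites, adapted to the splitting of the next layer. A change of chart counts as a layer in which all channels are active. Begin with the chart $C_1$, and end with a chart in which $q\lambda$ is Lebesgue measure.

We obtain coordinate systems $u^0=x,u^1,\dots,u^K$ near $0\in(\mathbb R^k)^n$. Each vanishes at $0$ and commutes with cyclic shifts. For each $j\geq1$, the channels divide into passive ones and a nonempty set of active ones, with these properties.

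- The passive coordinates of $u^j$ equal those of $u^{j-1}$.
- An active coordinate of $u^j$ at site $i$, as a function of $u^{j-1}$, does not depend on the active coordinates at any other site.

The change of variables formula reads
$$\det\frac{\partial u^K}{\partial x}=c\prod_{i\in\mathbb Z/n}A(x_i,x_{i+1}),\qquad c\neq0. \tag{5}$$

Replace all functions by their Taylor series at $0$. Let $\mathbb K$ be the fraction field of $\mathbb R[[x]]$, with derivations $\partial_a$ for $1\le a\le kn$. Let $\mathcal D$ be the ring of differential operators in the $\partial_a$ with coefficients in $\mathbb K$.

Let $\Omega$ be the $\mathbb K$-vector space of Kähler differentials of $\mathbb K$ over $\mathbb Q$. It is a left $\mathcal D$-module under
$$\partial_a(f\,dg)=(\partial_af)\,dg+f\,d(\partial_ag).$$
We use two standard facts.

1. Elements of $\mathbb K$ that are algebraically independent over $\mathbb Q$ have $\mathbb K$-linearly independent differentials.
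2. Filter $\mathcal D$ by order, so that $\operatorname{gr}\mathcal D=\mathbb K[\xi]$. A finitely generated $\mathcal D$-module has a characteristic variety in $\operatorname{Spec}\mathbb K[\xi]$, namely the support of the graded module of any good filtration. In a short exact sequence, the variety of the middle term is the union of the other two (Hotta et al., 2008, Appendix D).

### C.3 The Obstruction

Let $\mathcal I$ be the set of the $2k$ indices belonging to sites $0$ and $1$. Call an operator $V=\sum_ac_a\partial_a$ *visible* if $c_a\ne0$ for some $a\in\mathcal I$.

Let $\mathcal M_j\subset\Omega$ be the $\mathcal D$-submodule generated by the differentials of all coordinates of $u^0,\dots,u^j$, and put $\mathcal M_{-1}=0$. If $f$ is a rational function over $\mathbb Q$ of these coordinates and their partial derivatives, then $df\in\mathcal M_j$.

**Claim.** *For every coordinate $f$ of $u^j$ there is a visible $V$ with $V\,df\in\mathcal M_{j-1}$.*

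For $j=0$, every $\partial_a$ annihilates $df$. For a passive coordinate, $df$ already lies in $\mathcal M_{j-1}$.

Now let $f$ be an active coordinate at site $i$. Fix one active channel. Let $V_l=\sum_ac_a\partial_a$ be the partial derivative with respect to that channel at site $l$, in the coordinate system $u^{j-1}$. Its coefficients are entries of the inverse Jacobian matrix of $u^{j-1}$, so $dc_a\in\mathcal M_{j-1}$. For $l\ne i$ we have $V_lf=0$, and applying $d$ gives
$$V_l\,df=-\sum_a(\partial_af)\,dc_a\in\mathcal M_{j-1}.$$

By equivariance, the values of the $V_l$ at $x=0$ are the cyclic shifts of a single nonzero vector. Choose a site where this vector is nonzero. One shift moves that site to $0$, and a different shift moves it to $1$. So at least two of the $V_l$ are visible, and one of them has $l\ne i$. This proves the claim.

Adjoin the generators one at a time. The claim gives a finite filtration of $\mathcal M_K$ in which each successive quotient is a quotient of $\mathcal D/\mathcal DV$ for some visible $V$. By fact 2, the characteristic variety of $\mathcal M_K$ lies in a finite union of hyperplanes $\sum_ac_a\xi_a=0$. None of these hyperplanes contains the linear space
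$$\Lambda=\{\xi:\ \xi_a=0\text{ for all }a\notin\mathcal I\}.$$

Finally, let $a$ and $b$ be the indices of the first channel at sites $0$ and $1$, and put
$$g=\partial_a\partial_b\log\left|\det\frac{\partial u^K}{\partial x}\right| .$$
This is a rational function over $\mathbb Q$ of derivatives of $u^K$, so $dg\in\mathcal M_K$. Since $n\ge3$, equation (5) gives
$$g=\partial_a\partial_b\log(1+e)(x_0,x_1).$$

Thus $dg$ is annihilated by every derivation with index outside $\mathcal I$. The derivatives $\partial^\nu g$, with $\nu$ supported in $\mathcal I$, are algebraically independent over $\mathbb Q$ because their values at $0$ are. By fact 1, the elements $\partial^\nu dg$ are linearly independent over $\mathbb K$. Therefore
$$\mathcal D\,dg\cong\mathcal D\Big/\sum_{a'\notin\mathcal I}\mathcal D\,\partial_{a'},$$
and this submodule of $\mathcal M_K$ has characteristic variety $\Lambda$.

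By fact 2, $\Lambda$ lies in the finite union of hyperplanes found above. Since $\Lambda$ is irreducible, it lies in one of them. This contradiction proves (iii). ∎
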